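# Training with ML-labeled Data in High Dimensions: Tight Bounds for Scalar, Vector, and Matrix Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels produced by a machine learning (ML) model can speed up stochastic optimization, because gradients computed from them predict part of the noise in gradients computed from true labels. The weights that combine the two gradients must be learned during training, and with one weight per coordinate there may be far more weights than labels. We determine how many true labels are needed to find an $\epsilon$-stationary point when the dimension is unrestricted and each sample is evaluated at one point. For a nearly perfect labeler, the answer is $\Theta(\epsilon^{-2})$ with a scalar weight, $\Theta(\epsilon^{-3})$ with a vector of weights, and $\Theta(\epsilon^{-4})$ with a matrix of weights. The bounds are also tight in the variance that the labeler leaves unexplained. The vector rate is attained by a new biased estimator with a closed-form update. It requires smooth individual losses, and the usual unbiased update with a constant step size cannot attain it under any tuning rule.

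## 1 Introduction

Prediction-powered inference combines a few true labels with many ML labels to reduce the variance of an estimator (Angelopoulos et al., 2023a,b). Shoham et al. (2025) brought this idea to nonconvex training, where the goal is a stationary point of
$$L(\mathbf w)=\mathbb E[\ell(\mathbf w;\mathbf x,y)],\qquad \mathbf w\in\mathbb R^d.$$
Let $f$ be an ML labeler, and let $\mathbf g$ be the gradient on a minibatch of $n$ samples with true labels. Let $\mathbf d$ be the ML-labeled gradient on $N$ further samples minus the ML-labeled gradient on that minibatch. Since $\mathbb E\mathbf d=0$, stochastic gradient descent (SGD) can replace $\mathbf g$ by $\mathbf g+\lambda\mathbf d$ and learn $\lambda$ online.

Our starting point is the work of Sfyraki and Wang (2026), who allow arbitrary real weights and introduce *vector tuning*, with one weight per coordinate. They show that SGD competes with the best fixed weights. For vector tuning, however, their Theorem 3 pays an extra term of order $dG^2(1+\widetilde C_0)\log T/T^{3/2}$ after $T$ steps. Here $G$ bounds the gradients, and $\widetilde C_0$ is a second moment of the learned weights. This term exceeds the whole possible gain unless $T\gtrsim d$, whereas their language-model experiment has $d=3.55\times10^8$ and $T=10^3$. They also leave open when vector tuning provably beats scalar tuning. We therefore ask: *How much of the benefit of ML labels can any algorithm obtain when the dimension is arbitrarily large?*

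We answer this question up to universal constants. Let $\beta$ be the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $\sigma_*^2$ the variance left by the best weights. For small $\epsilon$, the optimal number of true labels is $\Theta(\beta\Delta V/\epsilon^4)$, where
$$V=\sigma_*^2\ \text{ (scalar)},\qquad V=\sigma_*^2+\sigma\epsilon\ \text{ (vector)},\qquad V=\sigma^2\ \text{ (matrix)}.$$

We first give an algorithm whose guarantee involves neither $d$, nor $G$, nor the size of the weights. It applies to any grouping of the coordinates, including layer-wise tuning. We then prove matching lower bounds for all randomized algorithms that access the data through gradients. Thus the dimension can be removed from the analysis of vector tuning, at an unavoidable price of order $\beta\Delta\sigma/\epsilon^3$ labels.

Two further lower bounds show what this improvement depends on. Sfyraki and Wang assume smooth individual losses for convenience, and their first-order proofs use only the smoothness of $L$. Under that weaker assumption, we show that no algorithm gains from vector tuning in the worst case. They also fix each weight before seeing the current minibatch, which keeps the gradient estimate unbiased. We show that their update then needs $\Omega(\beta\Delta\sigma^2/\epsilon^4)$ labels, even when $\sigma_*=0$.

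## 2 Dimension-Free Stochastic Optimization with ML-labeled Data

**Notations.** We write $\ell^y(\mathbf w)=\ell(\mathbf w;\mathbf x,y)$ and $\ell^f(\mathbf w)=\ell(\mathbf w;\mathbf x,f(\mathbf x))$. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. The symbol $\mathbb E_{t-1}$ conditions on everything before step $t$, and $\odot$ is the entrywise product. The letters $c$ and $C$ denote positive universal constants. We start at $\mathbf w_1=0$ and put $\bar\Xi_T=\frac1T\sum_{t\le T}\mathbb E\|\nabla L(\mathbf w_t)\|^2$.

The coordinates are partitioned into $K$ groups, each sharing one weight, and $\mathbf v[i]$ is the restriction of $\mathbf v$ to group $i$. Scalar tuning has $K=1$, and vector tuning has $K=d$.

### 2.1 Our Method

> **Algorithm 1** (SGD with ML-labeled data and minibatch selection). For $t=1,\dots,T$:
>
> 1. Compute four independent pairs $(\mathbf g_{t,j},\mathbf d_{t,j})$, $j\le4$, at $\mathbf w_t$. Put $\mathbf g_t^-=\mathbf g_{t,1}-\mathbf g_{t,2}$ and $\mathbf d_t^-=\mathbf d_{t,1}-\mathbf d_{t,2}$.
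> 2. For each group $i$, let $J$ minimize $\|\mathbf d_{t,j}[i]\|$ over $j$, and let $a_t[i]$ be the minimum. With $0/0=0$, set
> $$\lambda_t[i]=-\frac{\sum_{s\le t}\langle\mathbf g_s^-[i],\mathbf d_s^-[i]\rangle}{\max\big\{\sum_{s\le t}\|\mathbf d_s^-[i]\|^2,\ \frac16\sum_{s\le t}a_s[i]^2\big\}},\qquad \mathcal G_t[i]=\mathbf g_{t,J}[i]+\lambda_t[i]\,\mathbf d_{t,J}[i].$$
> 3. Update $\mathbf w_{t+1}=\mathbf w_t-\mathcal G_t/(2\beta)$.

**Algorithm Design Principle.** Consider a coordinate whose noise is a spike of size $s$ that occurs with a small probability $p$. Suppose the ML-labeled gradient reproduces the spike up to an unknown sign. A weight chosen in advance pays squared error of order $s^2$ at the first spike. In high dimensions, every spike may be the first on its coordinate.

The labeler shows which minibatch contains the spike even when the sign is unknown, so we avoid that minibatch. This creates a bias of about $ps$, lasting for the roughly $1/p$ steps until a spike reveals the sign. The total squared error is about $ps^2$, the variance of a single step.

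Lemma 4 proves this for every noise distribution: each group costs a constant times its largest one-step variance. Smooth losses limit how fast variance can move between groups, so the sum of these costs is controlled by the length of the trajectory.

### 2.2 Theoretical analysis

We use the four assumptions of Sfyraki and Wang.

**Assumption 1** (Initial gap). $L(0)-\inf L\le\Delta$.

**Assumption 2** (Smoothness). For every sample, $\nabla\ell^y$ and $\nabla\ell^f$ are $\beta$-Lipschitz.

**Assumption 3** (Variance). $\operatorname{Var}\nabla\ell^y(\mathbf w)\le\sigma^2$ for all $\mathbf w$.

**Assumption 4** (Bounded gradients). $\|\nabla\ell^y\|,\|\nabla\ell^f\|\le G$ everywhere.

For a fresh pair $(\mathbf g,\mathbf d)$ at $\mathbf w$, let $\rho_{\boldsymbol\lambda}(\mathbf w)=\operatorname{Var}(\mathbf g+\boldsymbol\lambda\odot\mathbf d)$.

> **Theorem 1.** Under Assumptions 1–4, for every $\boldsymbol\lambda\in\mathbb R^d$ that is constant on each group, Algorithm 1 satisfies
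> $$\bar\Xi_T\le\frac{4\beta\Delta}{T}+C\left(\frac1T\sum_{t=1}^T\mathbb E\rho_{\boldsymbol\lambda}(\mathbf w_t)+\frac{\sigma^2}{nT}+\min\Big\{\frac{\sigma^2}{n^2},\frac{K\sigma^2}{nT}\Big\}\right).$$
> The bound with the second entry of the minimum remains valid if only $L$ is $\beta$-smooth.

The first term in parentheses is the benchmark of Sfyraki and Wang: the variance of fixed weights along the algorithm's trajectory. The term $\sigma^2/n^2$ replaces their dimension-dependent regret. We also avoid $\widetilde C_0$, which can be infinite. Indeed, their second weight is $-\mathbf g_1[i]/\mathbf d_1[i]$, whose second moment diverges if the pair has a density bounded below near a point $(a,0)$ with $a\ne0$.

The constant $C$ is large, which matters when the labeler removes only a modest fraction of the variance. For bounded weights, Theorem 4 in Appendix D recovers the exact leading constant of SGD with the best weights, uniformly in the dimension.

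## 3 Lower Bounds for Stochastic Optimization with ML-labeled Data

### 3.1 Our Model and Constructions

A *true-label query* at $\mathbf w$ draws a fresh sample and returns $(\nabla\ell^y(\mathbf w),\nabla\ell^f(\mathbf w))$. An *ML-label query* draws a fresh sample and returns only $\nabla\ell^f(\mathbf w)$. Algorithms may be adaptive and randomized, and may output any point. This model includes Algorithm 1 and the first-order methods of Shoham et al. and of Sfyraki and Wang.

Let $\mathcal W$ be the multiples of the identity (scalar), the diagonal matrices (vector), or all $d\times d$ matrices (matrix). An instance has *residual at most $\sigma_*$* for $\mathcal W$ if some $\Lambda\in\mathcal W$, unknown to the algorithm, satisfies
$$\operatorname{Var}\big(\nabla\ell^y(\mathbf w)-\Lambda\nabla\ell^f(\mathbf w)\big)\le\sigma_*^2\qquad\text{for all }\mathbf w.\tag{1}$$

The *true-label complexity* is the least number $Q$ of true-label queries that suffices to output $\hat{\mathbf w}$ with $\|\nabla L(\hat{\mathbf w})\|\le\epsilon$, with probability at least $2/3$, on every such instance in every dimension. Any finite budget $\widetilde Q$ of ML-label queries is allowed, provided it does not depend on $d$.

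Our hard instances hide a sequence of directions that must be found in order. In the main instance, the signs of each direction are themselves the correct weights. A true label reveals only the signs that its sample touches, and each stage uses new coordinates. A stage therefore costs about $\sigma^2/\epsilon^2$ labels. Switching on its noise smoothly requires a distance of about $\sigma/\beta$, which leaves room for $\beta\Delta/(\sigma\epsilon)$ stages.

### 3.2 Theoretical analysis

> **Theorem 2.** Let $0<\sigma_*\le\sigma$, $G\ge\sigma+\sqrt{\beta\Delta}$, and $0<\epsilon\le c\,\sigma_*\min\{1,\beta\Delta/\sigma^2\}$. Under Assumptions 1, 3 and 4 and condition (1), the true-label complexity is as follows, up to universal constant factors.
>
> | Weights | Assumption 2 holds | Only $L$ is $\beta$-smooth |
> |---|---|---|
> | Scalar | $\beta\Delta\sigma_*^2/\epsilon^4$ | $\beta\Delta\sigma_*^2/\epsilon^4$ |
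> | Vector | $\beta\Delta\sigma_*^2/\epsilon^4+\beta\Delta\sigma/\epsilon^3$ | $\beta\Delta\sigma^2/\epsilon^4$ |
> | Matrix | $\beta\Delta\sigma^2/\epsilon^4$ | $\beta\Delta\sigma^2/\epsilon^4$ |

For fixed $\beta,\Delta,\sigma$ and $\sigma_*\asymp\epsilon$, the first column gives the exponents $2$, $3$ and $4$. Every entry equal to $\beta\Delta\sigma^2/\epsilon^4$ is already attained by SGD without ML labels (Ghadimi and Lan, 2013). The instance behind the $\epsilon^{-3}$ term uses weights in $\{-1,0,1\}$, and its dimension is proportional to $Q$ unless the query budgets are exponentially large.

The next result shows that a better online learning rule would not suffice to obtain the vector rate.

> **Theorem 3.** Let $4\epsilon^2\le\beta\Delta$, $nT\le\beta\Delta\sigma^2/(2048\epsilon^4)$, and $d>((n+N)T)^2$. Consider the update
> $$\mathbf w_{t+1}=\mathbf w_t-\eta(\mathbf g_t+\boldsymbol\lambda_t\odot\mathbf d_t),$$
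> with any constant $\eta>0$ and any rule that computes $\boldsymbol\lambda_t$ from the gradients seen before step $t$. There is an instance satisfying Assumptions 1–4 with $G=\sigma+6\epsilon$ and with vector residual zero on which $\bar\Xi_T\ge2\epsilon^2$.

Theorem 3 covers the first-order Follow-the-Leader and Follow-the-Regularized-Leader schemes of Sfyraki and Wang, with scalar or vector weights. On the same instances, Algorithm 1 with vector tuning needs only $O(\epsilon^{-3})$ labels. This gives a class of problems on which vector tuning beats scalar-tuned SGD by a factor of order $1/\epsilon$.

## 4 Discussion and Future Directions

Coordinatewise weights remain useful in arbitrarily high dimension, provided that the losses are smooth and the gradient estimate may be biased. Unrestricted matrix weights give no worst-case benefit.

Our lower bounds concern gradient access, and do not cover algorithms that inspect the data or retrain the labeler. If a sample may be evaluated at two points, SPIDER (Fang et al., 2018) already needs only $O(\epsilon^{-3})$ gradient evaluations. Our $\epsilon^{-3}$ lower bound on true-label gradient evaluations persists in that model (see the proof of Lemma 7).

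We have not determined the complexity for an intermediate number of groups or for residuals far below $\epsilon$. Block-diagonal matrix weights and zeroth-order queries are other natural next cases.

## A More Related Works

**Learning the weights.** Shoham et al. (2025) essentially obtain the scalar upper bound of Theorem 2 for bounded objectives and weights in $[0,1]$. Frankel et al. (2026) trade bias for variance through a second scalar parameter. Mani et al. (2025) compute the finite-sample cost of estimating one weight in mean estimation. Per-coordinate control variates also appear in variational inference (Ranganath et al., 2014). We know of no earlier dimension-free guarantee against the best weight vector, nor of an oracle lower bound for learning that vector.

**Lower bounds for nonconvex optimization.** Chains of hidden directions follow Carmon et al. (2020), and concentrating the noise at the current stage follows Arjevani et al. (2023). Peng et al. (2026) and Chen et al. (2026) construct chains with individually smooth losses, and we use the same balance between stage length and noise. The new requirement here is that the labeler explain almost all of the noise without helping to find the directions. Our Gaussian instance supplies a single-evaluation version of the $\epsilon^{-4}$ bound of Arjevani et al. with smooth losses. We include it as a supporting result and claim no priority for it. The slope-plus-quadratic argument in Theorem 3 is in the spirit of Drori and Shamir (2020).

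**Tools.** Selecting among independent copies improves tails for the same reason that median-of-means does. Lemma 2 is an adaptive analogue of Kingman's (1962) queueing bound, and Lemma 3 is classical.

## B Proofs of the Theoretical Results in Section 2

We prove five lemmas and then Theorem 1.

**Lemma 1.** Let $X_1,\dots,X_4$ be i.i.d. mean-zero vectors with $\mathbb E\|X_1\|^2=\nu$. Put $a=\min_j\|X_j\|$ and $q=\mathbb E\min\{\|X_1-X_2\|^2,\nu\}$. Then
$$\mathbb Ea^2\le3q,\qquad\mathbb Ea^4\le3\nu q,\qquad\mathbb Ea^6\le3\nu^2q.$$

*Proof.* Assume $\nu>0$ and let $z=\|X_1-X_2\|$. We have $z^2=\min\{z^2,\nu\}\max\{1,z^2/\nu\}$ and $\mathbb Ez^2=2\nu$. Jensen's inequality and Cauchy–Schwarz give $(\mathbb E\|X_1\|)^2\le(\mathbb Ez)^2\le3q$. Now use $a^2\le\|X_1\|\|X_2\|$, bound the additional factors of $a^2$ by $\|X_3\|^2$ and $\|X_4\|^2$, and apply independence. ∎

In Lemmas 2 and 4 we fix one group and omit its index. Define
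$$S_t=\sum_{s\le t}\|\mathbf d_s^-\|^2,\quad A_t=\sum_{s\le t}a_s^2,\quad \nu_t=\mathbb E_{t-1}\|\mathbf d_{t,1}\|^2,\quad W=\max_{0\le t\le T}(A_t-6S_t).$$

**Lemma 2.** $\mathbb EW\le14\,\mathbb E\max_{t\le T}\nu_t$.

*Proof.* Let $h_t=\min\{\|\mathbf d_t^-\|^2,\nu_t\}$, $q_t=\mathbb E_{t-1}h_t$, and $\zeta_t=a_t^2-6h_t$. Lemma 1 gives
$$\mathbb E_{t-1}\zeta_t\le-3q_t,\qquad\mathbb E_{t-1}\zeta_t^2\le39\nu_tq_t,\qquad\mathbb E_{t-1}(\zeta_t)_+^3\le3\nu_t^2q_t.\tag{2}$$
Put $W_t=\max_{0\le r\le t}\sum_{s\le r}\zeta_s$ and $B_t=W_t-\sum_{s\le t}\zeta_s$. Then $W\le W_T$, and
$$B_t=(B_{t-1}-\zeta_t)_+,\qquad W_t-W_{t-1}=(\zeta_t-B_{t-1})_+.$$

Let $\phi_\kappa(B)=\kappa^2/(\kappa+B)$, with $\phi_0=0$. For $\kappa>0$, $B\ge0$ and real $\zeta$, we claim that
$$(\zeta-B)_++\phi_\kappa((B-\zeta)_+)-\phi_\kappa(B)\le\frac{\kappa^2}{(\kappa+B)^2}\Big(\zeta+\frac{\zeta^2}\kappa+\frac{\zeta_+^3}{\kappa^2}\Big).\tag{3}$$
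By homogeneity, take $\kappa=1$. For $\zeta\le B$, the left side equals $(1+B)^{-2}\big(\zeta+\zeta^2/(1+B-\zeta)\big)$, so (3) holds. For $\zeta>B$, the left side has derivative $1$ in $\zeta$, and the right side has derivative $(1+2\zeta+3\zeta^2)/(1+B)^2\ge1$. This proves (3).

Apply (3) with the predictable value $\kappa_t=14\max_{s\le t}\nu_s$, where $\kappa_0=0$. By (2), the right side has nonpositive conditional mean, since $-3+39/14+3/196<0$. If $\kappa_t=0$, then $\zeta_t=0$ and nothing changes. Since $0\le\partial_\kappa\phi_\kappa\le1$, we obtain
$$\mathbb E_{t-1}[W_t+\phi_{\kappa_t}(B_t)]\le W_{t-1}+\phi_{\kappa_{t-1}}(B_{t-1})+\kappa_t-\kappa_{t-1}.$$
Taking expectations and summing gives $\mathbb EW_T\le\mathbb E\kappa_T$. ∎

**Lemma 3** (Weighted Hardy inequality; see Copson, 1928). Let $\omega_t,e_t\ge0$ and $\Omega_t=\sum_{s\le t}\omega_s$. Put $m_t=\Omega_t^{-1}\sum_{s\le t}\sqrt{\omega_s}\,e_s$, with $0/0=0$. Then $\sum_t\omega_tm_t^2\le4\sum_te_t^2$.

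*Proof.* Substituting $\sqrt{\omega_t}e_t=\Omega_tm_t-\Omega_{t-1}m_{t-1}$ and using $2m_tm_{t-1}\le m_t^2+m_{t-1}^2$ gives
$$\omega_tm_t^2-2\sqrt{\omega_t}\,e_tm_t\le\Omega_{t-1}m_{t-1}^2-\Omega_tm_t^2.$$
Sum over $t$ and apply Cauchy–Schwarz. ∎

**Lemma 4.** Fix a group and $\lambda\in\mathbb R$. On this group, let $\mu_t=\nabla L(\mathbf w_t)$, $v(\mathbf w)=\operatorname{Var}\nabla\ell^y(\mathbf w)$, $\mathbf r_{t,j}=\mathbf g_{t,j}+\lambda\mathbf d_{t,j}-\mu_t$, and $\rho_t=\mathbb E_{t-1}\|\mathbf r_{t,1}\|^2$. Then
$$\mathbb E\sum_{t\le T}\|\mathcal G_t-\mu_t\|^2\le756\sum_{t\le T}\mathbb E\rho_t+\frac{168}n\,\mathbb E\max_{t\le T}v(\mathbf w_t).$$

*Proof.* Put $Z_t=\max\{S_t,A_t/6\}$ and $\mathbf e_t=\mathbf r_{t,1}-\mathbf r_{t,2}=\mathbf g_t^-+\lambda\mathbf d_t^-$. The definition of $\lambda_t$ gives
$$\mathcal G_t-\mu_t=\mathbf r_{t,J}-\lambda\Big(1-\frac{S_t}{Z_t}\Big)\mathbf d_{t,J}-\frac{\sum_{s\le t}\langle\mathbf e_s,\mathbf d_s^-\rangle}{Z_t}\,\mathbf d_{t,J}.$$
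If $a_t=0$, the last two terms are zero. We bound the three terms in turn.

For the first, $\mathbb E_{t-1}\|\mathbf r_{t,J}\|^2\le4\rho_t$.

For the second, $0\le1-S_t/Z_t\le\min\{1,W/A_t\}$. Since $a_t^2=A_t-A_{t-1}$, its squared norms sum to at most
$$\lambda^2\int_0^\infty\min\{1,W/s\}^2\,ds=2\lambda^2W.$$

For the third, take $\omega_t=\|\mathbf d_t^-\|^2+a_t^2/6$. Then $\Omega_t\le2Z_t$, $a_t^2\le6\omega_t$, and $\|\mathbf d_t^-\|\le\sqrt{\omega_t}$. By Lemma 3, its squared norms sum to at most $96\sum_t\|\mathbf e_t\|^2$. Also $\mathbb E_{t-1}\|\mathbf e_t\|^2=2\rho_t$.

By Lemma 2, the total expected squared error is therefore at most
$$3\Big(196\sum_t\mathbb E\rho_t+28\,\mathbb E\max_t\lambda^2\nu_t\Big).$$
Finally, $\lambda\mathbf d_{t,1}=\mathbf r_{t,1}-(\mathbf g_{t,1}-\mu_t)$ implies $\lambda^2\nu_t\le2\rho_t+2v(\mathbf w_t)/n$. Using $\max_t\rho_t\le\sum_t\rho_t$ completes the proof. ∎

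**Lemma 5.** Let $v_i(\mathbf w)=\operatorname{Var}(\nabla\ell^y(\mathbf w)[i])$. Under Assumptions 2 and 3, every sequence of points satisfies
$$\sum_i\max_{t\le T}v_i(\mathbf w_t)\le\sigma^2+2\sigma\beta\sum_{t<T}\|\mathbf w_{t+1}-\mathbf w_t\|.$$

*Proof.* The triangle inequality in $L^2$ gives
$$\sum_i\big(\sqrt{v_i(\mathbf w)}-\sqrt{v_i(\mathbf w')}\big)^2\le\operatorname{Var}\big(\nabla\ell^y(\mathbf w)-\nabla\ell^y(\mathbf w')\big)\le\beta^2\|\mathbf w-\mathbf w'\|^2.$$
By Cauchy–Schwarz, $\sum_i|v_i(\mathbf w)-v_i(\mathbf w')|\le2\sigma\beta\|\mathbf w-\mathbf w'\|$. Bound each maximum by the initial value plus the sum of absolute increments. ∎

**Proof of Theorem 1.** Smoothness of $L$ and the step size $1/(2\beta)$ give
$$4\beta\big(L(\mathbf w_{t+1})-L(\mathbf w_t)\big)\le-\|\nabla L(\mathbf w_t)\|^2-\tfrac12\|\mathcal G_t\|^2+\|\mathcal G_t-\nabla L(\mathbf w_t)\|^2.$$
Sum over $t$ and apply Lemma 4 to every group:
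$$T\bar\Xi_T+\frac12\sum_t\mathbb E\|\mathcal G_t\|^2\le4\beta\Delta+756\sum_t\mathbb E\rho_{\boldsymbol\lambda}(\mathbf w_t)+\frac{168}n\,\mathbb E\sum_i\max_tv_i(\mathbf w_t).$$
The last sum is at most $K\sigma^2$. This proves the second bound and shows that $\mathbb E\|\mathcal G_t\|^2<\infty$.

By Lemma 5, the same sum is at most $\sigma^2+\sigma\sum_t\|\mathcal G_t\|$. The first bound then follows from
$$\frac{168\sigma}n\|\mathcal G_t\|\le\frac12\|\mathcal G_t\|^2+\frac{168^2\sigma^2}{2n^2}.\qquad∎$$

## C Proofs of the Theoretical Results in Section 3

We construct one objective, equip it with two kinds of noise, and then rescale.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. For real $s$ and $\mathbf v\in\mathbb R^D$, define
$$\psi_1(s)=\chi(8s-1),\qquad\psi_2(s)=\chi(8s-2),\qquad\Phi(s)=\int_0^s\chi(16r-1)\,dr,$$
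$$\theta(\mathbf v)=1-\chi(\|\mathbf v\|-2),\qquad R(\mathbf v)=\int_0^{\|\mathbf v\|}\chi(r-1)\,dr.$$

The variable $\mathbf w$ consists of *key blocks* $\mathbf p_1,\dots,\mathbf p_M$ and *work blocks* $\mathbf z_1,\dots,\mathbf z_M$ in $\mathbb R^D$. The work blocks are either all separate or all the same block. The hidden vectors $\mathbf b_t,\mathbf u_t$ satisfy $\|\mathbf b_t\|=1$ and $\frac12\le\|\mathbf u_t\|^2\le2$. With $\alpha_0=1$, put
$$\alpha_t=\theta(\mathbf p_t)\langle\mathbf b_t,\mathbf p_t\rangle,\qquad\gamma_t=\theta(\mathbf z_t)\langle\mathbf u_t,\mathbf z_t\rangle,\qquad\pi_t=\psi_2(\alpha_{t-1})\Big(1-\chi\Big(\sum_{s\ge t}\psi_1(\alpha_s)\Big)\Big).$$
The objective is
$$F=-P-C_1\sum_{t=1}^M\Phi(\alpha_t)+C_2\sum_{\text{distinct blocks }\mathbf v}R(\mathbf v),\qquad P=\sum_{t=1}^M\pi_t\big[\gamma_t+\psi_2(\gamma_t)(\alpha_t+3)\big].$$
The gate $\pi_t$ selects the current stage. Finding $\mathbf u_t$ exposes $\mathbf b_t$, and finding $\mathbf b_t$ opens the next stage.

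**Lemma 6.** There are universal constants $C_1,C_2,C$ for which the following hold.

1. At each point, at most one $\pi_t$ is nonzero, and all derivatives of the others vanish. Each $\pi_t$ has gradient and Hessian of norm at most $C$.
2. $F(0)-\inf F\le CM$, $\|\nabla F\|\le C\sqrt M$, and $\|\nabla^2F\|\le C$.
3. If $\alpha_M\le1/2$, then $\|\nabla F\|\ge1/2$.

*Proof.* If $\pi_t\neq0$, then $\alpha_{t-1}>1/4$ and $\alpha_s<1/4$ for all $s\ge t$. These conditions determine $t$. If $\pi_t=0$, one of its factors vanishes together with all its derivatives.

The functions $\alpha_t,\gamma_t$ and their first two derivatives are bounded independently of $D$. The sum $\Gamma=\sum_{s\ge t}\psi_1(\alpha_s)$ is nonnegative and has a bounded block-diagonal Hessian, so $\|\nabla\Gamma\|^2\le C\Gamma$. The derivatives of $\chi$ vanish when $\Gamma\ge1$, and Part 1 follows.

Consequently, $P$ and its first two derivatives are bounded. The other terms of $F$ separate over blocks, with $0\le\Phi(\alpha_t)\le3$ and $R\ge0$. Since $F(0)=0$, Part 2 follows for any fixed $C_1,C_2$.

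For Part 3, view $P$ as a function of the $\alpha$'s and $\gamma$'s, and choose $C_1\ge1+\sup|\partial P/\partial\alpha_t|$. Choose $C_2$ to exceed by $1$ a bound on the gradient of $P+C_1\sum_t\Phi(\alpha_t)$ in any one block. Suppose that $\|\nabla F\|<1/2$. Then every block has norm below $2$, so all the cutoffs $\theta$ equal $1$ nearby. We use the following fact.

> $(*)$ If the gradient in a block $\mathbf v$ is $-\tau\mathbf u+C_2\nabla R(\mathbf v)$, with $\tau\ge1$ and $\|\mathbf u\|^2\ge1/2$, then $\langle\mathbf u,\mathbf v\rangle>1/2$.

Indeed, $\|\mathbf v\|>1$, since otherwise $\nabla R(\mathbf v)=0$ and the gradient is too large. If $\langle\mathbf u,\mathbf v\rangle\le1/2$, the distance from $\mathbf u$ to the ray through $\mathbf v$ is at least $\sqrt{\|\mathbf u\|^2-1/4}\ge1/2$. As $\nabla R(\mathbf v)$ lies on that ray, the gradient is again too large.

Apply $(*)$ to the key blocks. By the choice of $C_1$, each $\alpha_s$ is either below $1/8$ or above $1/2$. Let $t-1$ be the last index with $\alpha_{t-1}>1/2$. If $\alpha_M\le1/2$, then $t\le M$ and $\pi_t=1$ nearby.

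In block $\mathbf z_t$, fact $(*)$ applies with $\tau=1+\psi_2'(\gamma_t)(\alpha_t+3)\ge1$. Hence $\gamma_t>1/2$ and $\psi_2(\gamma_t)=1$. It then applies in block $\mathbf p_t$ and gives $\alpha_t>1/2$, a contradiction. ∎

Put $\omega_t=\pi_t\theta(\mathbf z_t)$. Call a point *$t$-blind* if $\gamma_t<1/4$ and $\alpha_s<1/16$ for all $s\ge t$. On this open set, $\omega_s=0$ for $s>t$, and
$$F=F_{<t}-\omega_t\langle\mathbf u_t,\mathbf z_t\rangle.\tag{4}$$
Here $F_{<t},\omega_1,\dots,\omega_t$ are given by formulas involving only $(\mathbf b_s,\mathbf u_s)_{s<t}$. These formulas are obtained by replacing $\psi_2(\gamma_t)$ and all $\alpha_s$, $s\ge t$, by zero.

We now define two instances with $L=F$. Any pair of random losses fits the model of Section 1: let $\mathbf x$ be the random index, $y=1$, and $f=0$. In both instances, the hidden vectors are independent, and each $\mathbf b_t$ is uniform on $\{\pm D^{-1/2}\}^D$. Let $k\ge1000$ be an integer.

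**The sparse instance.** Use separate work blocks, and draw $\mathbf u_t$ uniformly from $\{\pm D^{-1/2}\}^D$. Split $[D]$ into $k$ equal parts with coordinate projections $\Pi_1,\dots,\Pi_k$. A sample is a uniform index $I\in[k]$. With $E_I=k\Pi_I-\mathrm{Id}$ and $\bar{\mathbf u}=D^{-1/2}\mathbf 1$, set
$$\ell^y=F-\sum_t\omega_t\langle E_I\mathbf u_t,\mathbf z_t\rangle,\qquad\ell^f=-\sum_t\omega_t\langle E_I\bar{\mathbf u},\mathbf z_t\rangle.$$
We have $\mathbb EE_I=0$ and $\|E_I\mathbf u_t\|^2=\|E_I\bar{\mathbf u}\|^2=k-1$. By Lemma 6, the gradients and Hessians of $\ell^y-F$ and $\ell^f$ have norm at most $C\sqrt k$.

Let $\Lambda=\operatorname{diag}(\sqrt D\,\mathbf u_t)$ on block $\mathbf z_t$, and let $\Lambda=0$ on the key blocks. On block $\mathbf z_t$ we have $\Lambda E_I\bar{\mathbf u}=E_I\mathbf u_t$. Hence
$$\nabla\ell^y-\Lambda\nabla\ell^f=\nabla F-\sum_t\big(\langle E_I\mathbf u_t,\mathbf z_t\rangle\nabla\omega_t-\langle E_I\bar{\mathbf u},\mathbf z_t\rangle\Lambda\nabla\omega_t\big).$$
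At most one summand is nonzero, and it has $\|\mathbf z_t\|\le3$. Moreover,
$$\mathbb E\langle E_I\mathbf u_t,\mathbf z_t\rangle^2\le k\sum_i\langle\Pi_i\mathbf u_t,\mathbf z_t\rangle^2\le\sum_i\|\Pi_i\mathbf z_t\|^2\le9,$$
and the same holds for $\bar{\mathbf u}$. The vector residual is therefore at most $C$, whatever the value of $k$.

**The Gaussian instance.** Use a single work block $\mathbf z$. Draw $\mathbf u_t\sim\mathcal N(0,\mathrm{Id}/D)$ and further hidden vectors $\xi_1,\dots,\xi_D\sim\mathcal N(0,k\,\mathrm{Id}/D)$. A sample is a uniform index $I\in[D]$ with an independent uniform sign $\varsigma$. Set
$$\ell^y=F+\varsigma\langle\xi_I,\mathbf z\rangle,\qquad\ell^f=\varsigma\sqrt k\,\mathbf z[I].$$
Call the draw *valid* if all $\|\mathbf u_t\|^2\in[1/2,2]$ and all $\|\xi_i\|^2\le2k$. By chi-squared concentration, this has probability tending to $1$ as $D\to\infty$. The matrix with columns $\xi_i/\sqrt k$ on the work block gives residual zero.

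**Lemma 7.** Let $m=\lfloor k/1000\rfloor$ and fix $\widetilde Q$. For either construction and large enough $D$, every algorithm with at most $Mm$ true-label queries and $\widetilde Q$ ML-label queries has a (valid) instance on which its output satisfies $\|\nabla F\|\ge1/2$ with probability above $1/2$.

*Proof.* Pad the run to exactly $Q=Mm$ true-label queries. Divide it into $M$ consecutive phases with $m$ such queries each, and assign the output to phase $M$. A simulated oracle answers phase-$t$ queries using the formulas valid on the $t$-blind set.

The real and simulated runs agree until a point fails to be blind for its phase. An $M$-blind output has $\|\nabla F\|\ge1/2$ by Lemma 6. It thus suffices to show that, over the random hidden vectors, all points of the simulated run are blind with probability tending to $1$ as $D\to\infty$.

Up to a phase-$t$ point, the simulated run has not used $\mathbf b_s$ for $s\ge t$. Since $\|\theta(\mathbf v)\mathbf v\|\le3$, Hoeffding's inequality gives $\Pr(\alpha_s\ge1/16)\le e^{-D/4608}$ for these $s$. It remains to control $\gamma_t$.

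*Sparse instance.* By (4), the simulated $\ell^y$ involves $\mathbf u_t$ only through $-k\omega_t\langle\Pi_I\mathbf u_t,\mathbf z_t\rangle$. The simulated $\ell^f$ does not involve it. Thus the answers preceding a phase-$t$ point use at most $m$ of the $k$ parts of $\mathbf u_t$. These parts contribute at most $3\sqrt{m/k}<1/8$ to $\gamma_t$.

Conditional on everything used so far, the other signs are independent and uniform. Their contribution exceeds $1/16$ with probability at most $e^{-D/4608}$. The total failure probability is at most
$$(Q+\widetilde Q+1)(M+1)e^{-D/4608}.$$
In particular, $D=O(k+\log(M(Q+\widetilde Q+1)))$ suffices. The argument is unchanged if the algorithm chooses the indices $I$, so it also covers sample reuse.

*Gaussian instance.* Except with probability $Q^2/D$, the true-label queries draw distinct indices. Their noises are then i.i.d. $\mathcal N(0,k\,\mathrm{Id}/D)$ and independent of all ML-labeled gradients. We may therefore use fresh Gaussian noise and regard the ML-labeled gradients as the algorithm's own coins.

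The simulated answer to query $j$ of phase $t$ is
$$\nabla F_{<t}-\langle\mathbf u_t,\mathbf z\rangle\nabla\omega_t+(\xi-\omega_t\mathbf u_t),$$
where the last term lies in the work block and $\xi$ is the fresh noise. Without changing the law of the run, write $\xi=-\omega_t\xi_j'+\sqrt{1-\omega_t^2}\,\xi_j''$, with independent Gaussians of the same covariance. The answer then depends on $\mathbf u_t$ only through $\mathbf o_j=\mathbf u_t+\xi_j'$ and the number $\langle\mathbf u_t,\mathbf z\rangle$.

Decompose $\mathbf u_t=\hat{\mathbf u}+\mathbf u'$, where $\hat{\mathbf u}=\sum_{j\le m}\mathbf o_j/(m+k)$. Gaussian conditioning shows that $\mathbf u'\sim\mathcal N(0,\frac{k}{m+k}\mathrm{Id}/D)$ is independent of the $\mathbf o_j$. Also $\|\hat{\mathbf u}\|^2\to m/(m+k)\le10^{-3}$ in probability.

Condition on the $\mathbf o_j$, the $\xi_j''$, the coins, the other hidden vectors, and the noise of earlier phases. Apply Gram–Schmidt to the work blocks of the at most $m+1$ points of phase $t$. Each new direction depends on $\mathbf u'$ only through its coordinates along the earlier directions. By rotation invariance, each new coordinate of $\mathbf u'$ is conditionally a centered Gaussian of variance at most $1/D$.

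The projection $\mathbf u''$ of $\mathbf u'$ onto their span thus satisfies $\mathbb E\|\mathbf u''\|^2\le(m+1)/D$. With probability tending to $1$, all phase-$t$ points have $\gamma_t\le3\|\hat{\mathbf u}\|+3\|\mathbf u''\|<1/4$. A union bound over the phases completes the proof. ∎

**Proof of Theorem 2.** The condition on $\epsilon$ implies
$$\epsilon\le c\sigma_*,\qquad\epsilon\sigma\le c\beta\Delta,\qquad\epsilon^2\le c^2\beta\Delta\sigma_*^2/\sigma^2\le c^2\beta\Delta.\tag{5}$$

*Upper bounds.* Let $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ satisfy (1). Then $\operatorname{Var}(\Lambda\nabla\ell^f)\le(\sigma+\sigma_*)^2$, so $\rho_{\boldsymbol\lambda}\le\sigma_*^2/n+4\sigma^2/N$. For a large constant $C'$, take
$$T=\lceil C'\beta\Delta/\epsilon^2\rceil,\qquad N=\lceil C'\sigma^2/\epsilon^2\rceil,\qquad n=\lceil C'\sigma_*^2/\epsilon^2\rceil.$$
For vector tuning, increase $n$ by $\lceil C'\sigma/\epsilon\rceil$. Theorem 1 and (5) give $\bar\Xi_T\le\epsilon^2/3$. By Markov's inequality, a uniformly random iterate succeeds with probability at least $2/3$, using $4nT$ true labels.

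The scalar case needs only the smoothness of $L$. Applying it with $\Lambda=0$ and $\sigma_*=\sigma$ gives all entries equal to $\beta\Delta\sigma^2/\epsilon^4$.

*Lower bounds.* Let $C\ge2$ dominate the constants in Lemma 6 and in the two constructions. For a parameter $H\ge1$, set
$$k=\Big\lfloor\frac{\sigma^2}{16C^2\epsilon^2}\Big\rfloor,\qquad h=\frac{4C\epsilon H}\beta,\qquad M=\Big\lfloor\frac{\beta\Delta}{16C^2\epsilon^2H}\Big\rfloor.$$
Replace each loss $\ell(\mathbf w)$ by $4\epsilon h\,\ell(\mathbf w/h)$. The gap is now at most $\Delta$, the variance is at most $\sigma^2$, and gradients are bounded by $4C\epsilon(\sqrt k+\sqrt M)\le G$. A Hessian bound of $CH$ becomes $\beta$.

For $H\in\{1,\sqrt k\}$ and small $c$, (5) ensures that $k\ge1000$ and $M\ge1$. By Lemma 7, a budget of $Mm\asymp\beta\Delta k/(\epsilon^2H)$ true labels leaves $\|\nabla L\|\ge2\epsilon$ with probability above $1/2$. We apply this in four ways.

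- The sparse instance with $H=\sqrt k$ satisfies Assumption 2 and has vector residual at most $4C\epsilon\le\sigma_*$. It gives $\Omega(\beta\Delta\sigma/\epsilon^3)$.
- The sparse instance with $H=1$ has the same residual bound and a $\beta$-smooth $L$. It gives $\Omega(\beta\Delta\sigma^2/\epsilon^4)$ for vector weights without Assumption 2.
- The Gaussian instance with $H=1$ satisfies Assumption 2 and has matrix residual zero. It gives $\Omega(\beta\Delta\sigma^2/\epsilon^4)$ for matrix weights.
- The same instance, with $\sigma_*$ replacing $\sigma$ in $k$, satisfies (1) with $\Lambda=0$. It gives $\Omega(\beta\Delta\sigma_*^2/\epsilon^4)$ for every family.

Taking the larger applicable bound proves each entry. ∎

**Proof of Theorem 3.** Write $\mathbf w=(w_0,\mathbf z)\in\mathbb R\times\mathbb R^{d-1}$ and let $L=L_0(w_0)+L_1(\mathbf z)$. The derivative $L_0'$ equals $-2\epsilon$ up to $w_0=\Delta/(4\epsilon)$, then rises with slope $\beta$ to zero and stays there. The function $L_1$ is the Huber function whose gradient is the projection of $\beta\mathbf z$ onto the ball of radius $4\epsilon$. The initial gap is $\Delta/2+2\epsilon^2/\beta\le\Delta$.

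Draw a hidden uniform $\mathbf s\in\{\pm1\}^{d-1}$. For a uniform index $I$ and sign $\varsigma$, set
$$\ell^y=L+\sigma\varsigma\,\mathbf s[I]\,\mathbf z[I],\qquad\ell^f=\sigma\varsigma\,\mathbf z[I].$$
Assumptions 1–4 hold, and $\Lambda=\operatorname{diag}(0,\mathbf s)$ gives residual zero. If $\eta T\le\Delta/(8\epsilon^2)$, every iterate has $|L_0'|=2\epsilon$ and we are done. Assume otherwise.

With probability at least $1/2$, all $(n+N)T$ sampled indices are distinct. Condition on such indices. A true-labeled sample at step $t$ changes $\mathbf z[I]$ from zero to $-\eta\sigma\varsigma(\mathbf s[I]-\boldsymbol\lambda_t[I])/n$. This has magnitude at least $\eta\sigma/n$ whenever $\mathbf s[I]\ne\operatorname{sign}\boldsymbol\lambda_t[I]$, where $\operatorname{sign}0=1$. These events are independent fair coin flips, because earlier gradients do not involve $\mathbf s[I]$. Each later step multiplies $\mathbf z[I]$ by a factor in $[1-\eta\beta,1]$.

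Let $\tau=\lceil1/(4\eta\beta)\rceil$. A product of at most $\tau-1$ such factors has square at least $1/2$. For $t>\tau$, with probability at least $1/2$, at least half of the last $n\tau$ coin flips succeed. In that case,
$$\beta^2\|\mathbf z_t\|^2\ge\frac{\beta^2\eta^2\sigma^2\tau}{4n}\ge\frac{\eta\beta\sigma^2}{16n}\ge\frac{\beta\Delta\sigma^2}{128\epsilon^2nT}\ge16\epsilon^2.$$
Hence $\mathbb E\|\nabla L(\mathbf w_t)\|^2\ge4\epsilon^2$ for every $t>\tau$, and this also holds for $t=1$. At most $\tau-1<2\epsilon^2T/(\beta\Delta)\le T/2$ iterates remain. Thus $\bar\Xi_T\ge2\epsilon^2$ on average over $\mathbf s$, and so for some $\mathbf s$. ∎

## D Extension to the Exact Leading Constant

SGD with variance $\sigma_*^2$ and $Q$ samples has the standard bound $(1+o(1))\sqrt{2\beta\Delta\sigma_*^2/Q}$ once its step size is optimized. We match this bound in every dimension when the unknown weights lie in a known interval $[-\bar\lambda,\bar\lambda]$.

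Use one pair $(\mathbf g_t,\mathbf d_t)$ per step. On each coordinate, with its index omitted, define
$$z_t=\sqrt{g_t^2+\bar\lambda^2d_t^2},\qquad U_t=\sum_{s\le t}z_s^2,\qquad\iota_t=\mathbb 1\{z_t^2\le\delta U_t\},\qquad\mathcal G_t=\iota_t(g_t+\lambda_td_t).$$
Thus a coordinate is skipped when its current value dominates its history. Update $\mathbf w_{t+1}=\mathbf w_t-\eta\mathcal G_t$.

Choose $\lambda_t\in[-\bar\lambda,\bar\lambda]$ before step $t$ by projected AdaGrad on the losses $\phi_t(\lambda)=\iota_t(g_t+\lambda d_t)^2$. For any convex losses on this interval, its regret is at most $2\bar\lambda\sqrt{2\sum_t\phi_t'(\lambda_t)^2}$; see Shoham et al. (2025).

> **Theorem 4.** Fix $\beta,\Delta,G,\bar\lambda,\sigma_*>0$. Suppose that Assumptions 1–4 hold and that (1) holds for a diagonal $\Lambda$ with entries in $[-\bar\lambda,\bar\lambda]$. Take $T=N=n^2$, $\delta=n^{-1/5}$, and $\eta=\sqrt{2\Delta/(\beta\sigma_*^2n)}$. With $Q=nT$ true labels,
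> $$\bar\Xi_T\le(1+o(1))\sqrt{2\beta\Delta\sigma_*^2/Q}\qquad(n\to\infty),$$
> uniformly over instances and dimensions.

*Proof.* Implicit constants depend only on the fixed parameters, and we may assume $\sigma\le G$. Let $\mu_t=\nabla L(\mathbf w_t)$, and let $\mathbf e_t=\mu_t-\mathbb E_{t-1}\mathcal G_t$ be the bias. Let $\Xi,\Gamma,\mathcal E$ be the time averages of $\mathbb E\|\mu_t\|^2$, $\mathbb E\|\mathcal G_t\|^2$ and $\mathbb E\|\mathbf e_t\|^2$. Smoothness and Cauchy–Schwarz give
$$\Xi\le\frac\Delta{\eta T}+\frac{\beta\eta}2\Gamma+\sqrt{\Xi\mathcal E}.\tag{6}$$

On each coordinate, $|\phi_t'(\lambda_t)|\le2\sqrt2\,\iota_tz_t^2/\bar\lambda$. The regret is therefore at most $8\sqrt{\sum_t\iota_tz_t^4}\le8\sqrt\delta\,U_T$. Comparing with $\Lambda$ and summing over coordinates yields
$$\Gamma\le9\Xi+(1+o(1))\sigma_*^2/n.\tag{7}$$

Next fix a coordinate, and put $m_t=\mathbb E_{t-1}z_t^2$ and $m^*=\max_tm_t$. Since $\lambda_t$ is chosen before step $t$, we have $|e_t|\le\sqrt2\,\mathbb E_{t-1}[(1-\iota_t)z_t]$. The Cauchy–Schwarz step of Lemma 1 gives
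$$e_t^2\le4\,\mathbb E_{t-1}\big[(1-\iota_t)\min\{z_t^2,m_t\}\big].$$
In the sum over $t$ of the bracketed terms, steps with $U_t\le m^*$ contribute at most $m^*$ in total. A skipped step has $U_t\ge e^\delta U_{t-1}$, so at most $1+\delta^{-1}\log_+(U_T/m^*)$ other steps contribute, each at most $m^*$. Now use $m^*\log_+(U_T/m^*)\le m^*\log T+U_T/T$ and $\mathbb EU_T\le T\,\mathbb Em^*$. We obtain
$$\sum_t\mathbb Ee_t^2=O(\delta^{-1}\log n)\,\mathbb Em^*.$$

On coordinate $i$, we have $m_t=\mu_t[i]^2+v_i(\mathbf w_t)/n+\bar\lambda^2(1/n+1/N)v_i^f(\mathbf w_t)$, where $v_i^f=\operatorname{Var}(\nabla\ell^f[i])$. Lemma 5 applies to both variances, with $G$ in place of $\sigma$. For the means, smoothness gives
$$\sum_i\big|\mu_{t+1}[i]^2-\mu_t[i]^2\big|\le2\beta\eta\|\mu_t\|\|\mathcal G_t\|+\beta^2\eta^2\|\mathcal G_t\|^2.$$
Summing over coordinates therefore yields
$$\mathcal E=O(\delta^{-1}\log n)\Big(\frac1T+\eta\sqrt{\Xi\Gamma}+\eta^2\Gamma+\frac{\eta\sqrt\Gamma}n\Big).$$

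Put $X=\Xi+n^{-3/2}$. By (7), $\Gamma=O(\sqrt n\,X)$, so the last parenthesis is $O(n^{-1/4}X)$ and $\mathcal E=o(X)$. Substituting into (6) gives
$$\Xi\le\frac\Delta{\eta T}+\frac{\beta\eta\sigma_*^2}{2n}+o(X)=\sqrt{\frac{2\beta\Delta\sigma_*^2}{n^3}}+o\big(\Xi+n^{-3/2}\big).$$
Since $Q=n^3$, rearranging proves the theorem. ∎
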